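# Diffusion Index Inference with Tensor Data under Unknown Multiway Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval for a diffusion index forecast requires the variance of the estimated factors. This variance depends on the error covariance in exactly the directions that factor extraction removes from the residuals. Existing estimators recover it from an ordering or distance, or from correlations that are individually detectable. We show that neither is needed. In a Canonical Polyadic (CP) tensor factor model with bounded error covariance, we let two errors be correlated in any way whenever they are neighbors in at least one mode. The neighborhoods are unknown, and each may carry any fixed share of the loadings below $1/4$. The variance is then identified, and the constant $1/4$ is sharp. A minimum-distance estimator yields intervals with exact asymptotic coverage, and it also handles the sparse covariances treated by thresholding. In a Gaussian benchmark it attains the minimax rate $\sqrt{d_{\max}/T}$, where $d_{\max}$ is the length of the longest mode. Semidefinite programs of polynomial size attain this rate when the neighborhoods are unknown in one mode. When they are unknown in all modes, we prove a slower rate for low-degree polynomial estimators. Under sparsity alone, no method can accommodate polynomially more than $\sqrt T$ neighbors.

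## 1 Introduction

Diffusion index forecasts (Stock and Watson, 2002) regress a target on a few factors extracted from many series. Bai (2003) and Bai and Ng (2006) showed that an interval for the conditional mean must account for the error in the extracted factors. Its variance has the form $\Gamma=B^\top\Sigma B$, where $\Sigma$ is the covariance of the idiosyncratic errors and $B$ holds the weights used to extract the factors. The residuals are orthogonal to the fitted weights, so the plug-in estimate of $\Gamma$ is zero in every sample. Some restriction on $\Sigma$ must supply what the residuals have lost.

Chen, Han and Yu (2025) develop diffusion index forecasting for tensor predictors such as bilateral trade flows. They show that the cross-sectional HAC estimator of Bai and Ng can fail for tensors, because vectorization separates neighboring cells. They therefore threshold the residual covariance. With $d$ cells and $m$ nonzero covariances per row, this requires
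$$m=o\big(\min\{\sqrt d,\ \sqrt{T/\log d}\}\big)$$
even for strong factors.

This condition excludes basic forms of tensor dependence. In an $n\times n$ trade matrix, small exporter and importer shocks already give $m\approx2\sqrt d$. Shocks to blocs of countries give $m\asymp d$, and the relevant blocs are rarely known. Each covariance can be too small to detect while their sum accounts for most of $\Gamma$. Appendix C gives an example in which the 95% thresholding interval has limiting coverage of 74%.

This paper establishes four results for such dependence.

1. **Identification.** Suppose errors are correlated only when they are neighbors in some mode. If each unknown neighborhood carries a share of the loadings below $1/4$, then $\Gamma$ is stably identified. No larger constant works.
2. **Inference.** One estimator covers unknown multiway clusters, unknown spatial locations and sparse covariances. It gives asymptotically exact intervals. Its rate does not deteriorate as the neighborhoods grow, and is minimax in a Gaussian benchmark.
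3. **Computation.** Semidefinite programs attain the same rate if one mode has unknown neighborhoods. If all $K$ modes do, they attain $\sqrt{d/T}$ for Gaussian errors and shares below $1/(4K)$. Polynomial estimators of logarithmic degree cannot improve on this by more than logarithmic factors.
4. **The limit of sparsity.** If only $m$-sparsity is assumed and $m$ grows as a power of $d$, consistency is impossible for $T\le m^{2-\varepsilon}$.

For example, take Gaussian errors, equal loadings and five equal unknown blocs on each side of an $n\times n$ matrix. Each cell may then be correlated with 36% of all cells. A guarantee based on that count alone needs $T>n^{4-\varepsilon}$. The minimum-distance estimator needs $T/n\to\infty$.

The closest econometric work estimates $\Gamma$ in vector factor models. Gonçalves and Perron (2020) and Fresoli, Poncela and Ruiz (2024) use thresholding, following Bickel and Levina (2008) and Fan, Liao and Mincheva (2013). Kim (2022) averages spatial HAC estimators over time and builds a distance from pairwise sample correlations. These devices remain in use (Liu, 2026; Barigozzi and D'Innocenzo, 2026). They select neighbors one pair at a time, as do the standard errors of Bai, Choi and Liao (2024). Our dependence class contains versions of those in Conley (1999) and Cameron, Gelbach and Miller (2011), with the locations and clusters unobserved.

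The identification result is related to low-rank plus sparse decomposition (Chandrasekaran et al., 2011). Its nearest antecedent is the coherence threshold $1/2$ of Saunderson et al. (2012), which concerns a known partition. Comparing two kernels through their product is an idea of Goldenshluger and Lepski (2011). The relaxation follows Lasserre (2001) and the sum-of-squares method surveyed by Barak and Steurer (2014). The polynomial lower bound uses the method of Kunisky, Wein and Bandeira (2019), and Lyu and Xia (2022) find a related barrier in low-rank mixtures. The sparse lower bound uses moment matching, as in Cai and Low (2011).

Section 2 presents the model and the estimator, and Section 3 their asymptotic properties. Section 4 treats computation, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Notation and Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. The entrywise and Kronecker products are $\circ$ and $\otimes$. The matrix of ones is $J$, and $P^\perp=I-P$. Put $d=d_1\cdots d_K$ and $d_{\max}=\max_kd_k$. Constants $c,C$ do not depend on $T$ or the $d_k$.

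For a $d\times d$ matrix define
$$\|X\|_\times=\sup\big|(u_1\otimes\cdots\otimes u_K)^\top X(v_1\otimes\cdots\otimes v_K)\big|,$$
with the supremum over unit vectors $u_k,v_k\in\mathbb R^{d_k}$. Then $\|X\|_\times\le\|X\|_2$, with equality if $K=1$. Singular value decompositions give
$$|\langle X,Z_1\otimes\cdots\otimes Z_K\rangle|\le\|X\|_\times\prod_k\|Z_k\|_*.\tag{1}$$

## 2 Model and Estimation

Let $x_t$ be the vectorization of a $d_1\times\cdots\times d_K$ tensor. The model of Chen, Han and Yu (2025) is
$$y_{t+h}=\beta_0^\top w_t+\beta_1^\top f_t+\epsilon_{t+h},\qquad x_t=ASf_t+e_t.\tag{2}$$
The $i$th column of $A$ is $a_{i1}\otimes\cdots\otimes a_{iK}$, with unit vectors $a_{ik}$. The strengths form $S=\operatorname{diag}(s_1,\dots,s_r)$, where $s_1\ge\cdots\ge s_r\ge1$ and $\mathbb Ef_{it}^2=1$. The numbers $K,r,h$ and the dimension of $w_t$ are fixed. The object of inference is $y_{T+h|T}=\beta_0^\top w_T+\beta_1^\top f_T$.

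Let $A_k=(a_{1k},\dots,a_{rk})$ and $(b_{1k},\dots,b_{rk})=A_k(A_k^\top A_k)^{-1}$. Let $B$ have columns $b_{i1}\otimes\cdots\otimes b_{iK}$. Then $B^\top x_t=Sf_t+B^\top e_t$, and the variance to be estimated is
$$\Gamma=B^\top\Sigma B,\qquad\Sigma=\mathbb Ee_te_t^\top.$$
Let $P_k$ project orthogonally onto the span of $A_k$, and put $Q_k=I\otimes\cdots\otimes P_k^\perp\otimes\cdots\otimes I$. Since $Q_kx_t=Q_ke_t$, the data reveal each $Q_k\Sigma Q_k$. These matrices alone do not determine $\Gamma$, because $Q_kB=0$.

We describe neighborhoods by matrices of HAC weights.

**Definition 2.1.** Fix $\ell\ge1$. For an orthogonal projection $P$ on $\mathbb R^n$, the set of *kernels* $\mathcal M(P,\kappa)$ consists of the symmetric matrices $M$ such that:

- (i) $0\le M_{ij}\le1$ for all $i,j$;
- (ii) $M=M^+-M^-$, where $M^\pm\succeq0$ and $M^+_{ii}+M^-_{ii}\le\ell$ for all $i$;
- (iii) $P\operatorname{diag}(M_{i1},\dots,M_{in})P\preceq\kappa P$ for all $i$.

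The set is convex and compact, and contains $0$. If $P=aa^\top$, condition (iii) reads $\sum_jM_{ij}a_j^2\le\kappa$. Thus $\kappa$ bounds the *share* of the loadings carried by a neighborhood.

Given one kernel per mode and a cap $\lambda\in(0,\infty]$, define
$$L=(J-M_1)\otimes\cdots\otimes(J-M_K),\qquad \operatorname{leak}_\lambda(\Sigma,L)=\max_i\sum_jL_{ij}\min\{|\Sigma_{ij}|,\lambda\}.\tag{3}$$
A pair of cells contributes nothing if it has kernel weight one in any mode. Fix $0<\kappa_0<\kappa<1/4$. The *leakage* of the model is
$$\omega_\lambda=\min\{\operatorname{leak}_\lambda(\Sigma,L):M_k\in\mathcal M(P_k,\kappa_0),\ k\le K\}.\tag{4}$$
The structural assumption will be $\omega_\lambda\to0$. It covers the following cases.

- **Unknown multiway clusters.** Each mode is partitioned into clusters of share at most $\kappa_0$. Cells that lie in different clusters in every mode are uncorrelated. The same-cluster indicators are kernels with $\ell=1$, and $\omega_\infty=0$.
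- **Unknown locations.** Units have positions in $\mathbb R^p$. Cells farther apart than $\rho_k$ in the maximum norm in every mode $k$ are uncorrelated. Apply $2(1-|x|/2)_+-(1-|x|)_+$ to each coordinate difference divided by $\rho_k$, and multiply over coordinates. Both triangular functions are positive definite, so (ii) holds with $\ell=3^p$. Hence $\omega_\infty=0$ if cubes of side $4\rho_k$ have share at most $\kappa_0$.
- **Restrictions in one mode only.** Taking $M_2,\dots,M_K$ to be zero leaves dependence along those modes unrestricted.
- **Sparse covariances.** If $\max_i\sum_j|\Sigma_{ij}|^q\le c_0(d)$ with $0\le q<1$, zero kernels give $\omega_\lambda\le c_0(d)\lambda^{1-q}$. This is the thresholding rate. Since (3) is subadditive in $\Sigma$, a sparse component may also be added to any case above.

The interval is constructed as follows.

**Step 1.** Estimate the loadings, for instance by the CC-ISO algorithm of Chen, Han and Yu (2024), and form $\hat A,\hat B,\hat P_k,\hat Q_k$. Put $\hat g_t=\hat B^\top x_t$, $\hat e_t=x_t-\hat A\hat g_t$ and $\hat R=T^{-1}\sum_t\hat e_t\hat e_t^\top$.

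**Step 2.** Minimize, to within $1/T$,
$$\max_k\|\hat Q_k(\tilde\Sigma-\hat R)\hat Q_k\|_\times+\operatorname{leak}_\lambda(\tilde\Sigma,L)\tag{5}$$
over kernels $M_k\in\mathcal M(\hat P_k,\kappa)$ and matrices $\tilde\Sigma\succeq0$ with $\|\tilde\Sigma-\hat R\|_{\max}\le\lambda/2$. Call the resulting covariance $\hat\Sigma$, and put $\hat\Gamma=\hat B^\top\hat\Sigma\hat B$.

**Step 3.** Regress $y_{t+h}$ on $\hat z_t=(w_t^\top,\hat g_t^\top)^\top$ for $t\le T-h$. Let $\hat y_{T+h|T}$ be the forecast and $\hat\vartheta$ the coefficient of $\hat g_t$. Let $\hat V/T$ be White's covariance estimate for the coefficient vector.

**Step 4.** With $q_{1-\alpha/2}$ the standard normal quantile, report
$$\hat y_{T+h|T}\pm q_{1-\alpha/2}\,\hat\sigma,\qquad\hat\sigma^2=T^{-1}\hat z_T^\top\hat V\hat z_T+\hat\vartheta^\top\hat\Gamma\hat\vartheta.\tag{6}$$

**Remark 2.1.** Apart from $\hat\Gamma$, this is the interval of Chen, Han and Yu (2025), written with unnormalized factors. The choice $\lambda=\infty$ is always allowed. A finite cap serves only to include sparse components. The constants $\ell$ and $\kappa$ do not change with the sample, so there is no bandwidth sequence to select.

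## 3 Asymptotic Properties

### 3.1 Identification

**Theorem 3.1.**

(i) Let $P_1,\dots,P_K$ be any orthogonal projections of rank at most $r$, and let $\kappa<1/4$. Let $L$ and $L'$ be built as in (3) from kernels $M_k,M_k'\in\mathcal M(P_k,\kappa)$. Then every $d\times d$ matrix $X$ satisfies
$$\|X\|_\times\le C\Big(\max_k\|Q_kXQ_k\|_\times+\|L\circ L'\circ X\|_\times\Big),\tag{7}$$
where $C$ depends only on $K,r,\ell,\kappa$.

(ii) For every $\kappa>1/4$ there is $c>0$ with the following property. Take $K=1$, $r=4$ and $d$ any multiple of 16. There are two Gaussian factor models, with arbitrarily strong factors, that give the same law to $\{x_t\}$. In each, $\Sigma$ has eigenvalues in $[1,2]$ and is block diagonal over four clusters of share at most $\kappa$. Their matrices $\Gamma$ are multiples of the identity that differ by at least $c$.

To interpret (i), take two covariances with zero leakage under different, unknown kernels, with $\lambda=\infty$. Their difference $X$ satisfies $L\circ L'\circ X=0$. If they agree on the observable parts $Q_k\Sigma Q_k$, then (7) makes them equal. Part (ii) shows that $1/4$ is the largest constant valid for all $K$ and $r$.

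### 3.2 Estimation of the Factor Variance

**Assumption 3.1.**

(i) The process $\{e_t\}$ is strictly stationary with mean zero. Its strong mixing coefficients satisfy $\alpha(j)\le\exp(-cj^\gamma)$, and $\mathbb P(|u^\top e_t|\ge x)\le C\exp(-cx^\nu)$ for all unit $u$. Here $\gamma,\nu>0$ and $1/\eta:=2/\nu+1/\gamma>1$. If the process is Gaussian, set $\eta=1$ instead.

(ii) The smallest singular value of each $A_k$ is at least $c$.

(iii) $\max_{i,k}\|\hat a_{ik}-a_{ik}\|_2=O_p(\psi)$, and
$$\delta_T:=\sqrt{d_{\max}/T}+d_{\max}^{1/\eta}/T+s_1\psi\to0.$$

(iv) $\mathbb P(\|\hat R-\Sigma\|_{\max}\le\lambda/2)\to1$.

Part (i) implies $\|\Sigma\|_2\le C$. Part (iii) admits any loading estimator, computed from the same sample. For CC-ISO with factors of equal strength, the rate in Chen, Han and Yu (2025) gives $s_1\psi$ the leading terms $\sqrt{d_{\max}/T}+1/s_r$. Part (iv) is empty for $\lambda=\infty$. For finite $\lambda$ it is the entrywise bound on which thresholding also relies.

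**Theorem 3.2.** Under Assumption 3.1,
$$\|\hat\Sigma-\Sigma\|_\times+\|\hat\Gamma-\Gamma\|_2=O_p(\omega_\lambda+\delta_T).$$

The bound does not involve the number of neighbors or the size of individual correlations. The true neighborhoods need not be recovered, or even be unique.

**Remark 3.1.** The bound on $\hat\Sigma$ uses the loadings only through $\|\hat P_k-P_k\|_2=O_p(\psi)$. It therefore applies to vector and Tucker factor models as well.

### 3.3 Inference for the Diffusion Index Model

Let $z_t=(w_t^\top,f_t^\top)^\top$.

**Assumption 3.2.**

(i) The process $\{(z_t,\epsilon_{t+h})\}$ is strictly stationary and independent of $\{e_t\}$, and its law does not depend on $T$. It has all moments and mixes at the rate in Assumption 3.1. Also $\mathbb P(z_t=0)=0$.

(ii) The scores $z_t\epsilon_{t+h}$ have mean zero and are serially uncorrelated. The matrices $\Sigma_z=\mathbb Ez_tz_t^\top$ and $\Sigma_{z\epsilon}=\mathbb Ez_tz_t^\top\epsilon_{t+h}^2$ are nonsingular.

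(iii) $\Gamma\succeq cI$ and $\Gamma^{-1/2}B^\top e_T\to_dN(0,I_r)$.

(iv) $s_r\to\infty$ and $\sqrt{d_{\max}}\,\psi\to0$.

Part (iii) is the usual normality condition for estimated factors. It is a real restriction when a few large clusters dominate, since their aggregate shocks must then be close to Gaussian. Theorem 3.2 does not use it.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, if $\omega_\lambda\to0$, then
$$(\hat y_{T+h|T}-y_{T+h|T})/\hat\sigma\to_dN(0,1).$$
The interval (6) thus has limiting coverage $1-\alpha$. The ratio of its length to that of the interval using the true $\Gamma$ tends to one in probability. The same conclusions hold for any consistent estimator of $\Gamma$.

**Remark 3.2.** Chen, Han and Yu (2025) impose their Assumption 3.4(vi) to obtain normality with a known variance. It implies $\delta_T\to0$ and Assumption 3.2(iv) whenever their tail exponents satisfy $\nu_2\le\nu_1$. In that case, not knowing the neighborhoods adds no condition on the sample size.

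## 4 Estimation by Semidefinite Programming

Problem (5) is not convex. We now give convex alternatives for $\lambda=\infty$.

We begin with a problem in one mode. Given are a projection $P$ of rank $r$ on $\mathbb R^n$ and a matrix $V=P^\perp VP^\perp$. An unknown matrix $X$, not necessarily symmetric, satisfies
$$\|P^\perp XP^\perp-V\|_2\le\delta,\qquad\|(J-M^*)\circ X\|_2\le\delta\tag{8}$$
for an unknown $\delta$ and an unknown $M^*\in\mathcal M(P,\kappa)$.

**Program I.** Choose $\hat M\in\mathcal M(P,\kappa)$ to minimize $\|P^\perp\{(J-M)\circ V\}P^\perp\|_2$. Return $\hat X=\hat M\circ V$.

This is a HAC estimator whose entire weight matrix is selected by one semidefinite program. It suffices when the share $\kappa$ tends to zero. A larger program reaches the threshold $1/4$.

**Program II.** Take as indeterminates the entries of symmetric matrices $M^\pm$ and the coordinates of a matrix $W$ in the space $\{W:P^\perp WP^\perp=0\}$. Put $M=M^+-M^-$ and $Y=(J-M)\circ(V+W)$. Consider the scalar and matrix polynomials
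$$1,\quad M_{ij},\quad1-M_{ij},\quad M^\pm,\quad\ell-M^+_{ii}-M^-_{ii},\quad\kappa P-P\operatorname{diag}(M_{i\cdot})P,\quad\begin{pmatrix}\tau I&Y\\Y^\top&\tau I\end{pmatrix}.\tag{9}$$
Call $\tau\ge0$ feasible if some linear functional $\mathcal L$ on polynomials of degree at most four satisfies $\mathcal L[1]=1$ and $\mathcal L[q^\top Gq]\ge0$ for every $G$ in (9) and every vector $q$ of affine polynomials. For each $\tau$ this is a semidefinite program of size polynomial in $n$. Find by bisection a feasible $\tau$ within $\varepsilon$ of the infimum. Return $\hat X=V+\mathcal L[W]$.

**Proposition 4.1.** Suppose (8) holds and $\kappa<1/4$. Program I gives $\|\hat X-X\|_2\le C(\delta+\sqrt\kappa\,\|X\|_2)$. Program II gives $\|\hat X-X\|_2\le C(\delta+\varepsilon)$. The constant depends only on $r,\ell,\kappa$ and stays bounded as $\kappa\to0$.

**Theorem 4.1.** Let Assumption 3.1 hold, and put $\bar\Sigma=T^{-1}\sum_te_te_t^\top$.

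(i) Suppose kernels $M_k\in\mathcal M(P_k,\kappa_0)$ are given for $k\ge2$. Let $\omega'$ be (4) with $\lambda=\infty$, minimized over $M_1$ only. There is an estimator with error $O_p(\omega'+\delta_T)$ for $\Gamma$, computed by semidefinite programs of size polynomial in $d_{\max}$.

(ii) Suppose no kernel is given and $K\kappa<1/4$. There is an estimator with error $O_p(\omega_\infty+\|\bar\Sigma-\Sigma\|_2+s_1\psi)$, computed by semidefinite programs of size polynomial in $d$. For Gaussian errors and $d\le T$, the middle term is $O_p(\sqrt{d/T})$.

In (i), the given kernels may be zero. They may also be identity matrices when the diagonal entries of $P_k$ are at most $\kappa_0$. For trade data, the latter choice allows correlation between flows that share an importer or an unknown bloc of exporters.

## 5 Lower Bounds

Fix any sequence $s_0^2\ge2$. Let $\mathcal G$ be the following class of models (2).

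- There is one factor and no $w_t$. The loadings $a_{1k}=d_k^{-1/2}\mathbf 1$ are known.
- The variables $f_t,e_t,\epsilon_{t+h}$ are centered Gaussian, mutually independent and i.i.d. over time.
- $|s_1^2-s_0^2|\le1$ and $\operatorname{var}(\epsilon_t)\in[1,3]$. The coefficient $\beta_1$ and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

Estimators may use all of $(x_t,y_{t+h})_{t\le T}$.

**Theorem 5.1.** Let a fixed integer $G\ge1/\kappa_0$ divide every $d_k$. There is $c>0$ such that the following hold.

(i) For every $w\in[0,1]$ and every estimator $\tilde\Gamma$,
$$\sup_{\mathcal G:\ \omega_\infty\le w}\mathbb P\Big(|\tilde\Gamma-\Gamma|\ge c\min\big\{1,\ w+\sqrt{d_{\max}/T}\big\}\Big)\ge\frac14.$$

(ii) If $\tilde\Gamma$ is a polynomial in the data of degree at most $N$, where $2\le N\le T$, then
$$\sup_{\mathcal G:\ \omega_\infty=0}\mathbb E(\tilde\Gamma-\Gamma)^2\ge c\min\Big\{1,\ \frac{d}{TN^{K-1}}\Big\}.$$

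In $\mathcal G$ we have $\psi=0$ and $\eta=1$, so part (i) matches both terms of Theorem 3.2. Part (ii) matches Theorem 4.1(ii) up to logarithms when $N$ is polylogarithmic. It is evidence of a computational gap for $K\ge2$, but it does not cover all efficient algorithms.

The last result shows that a count of neighbors cannot replace the kernel structure.

**Theorem 5.2.** Fix $\varepsilon\in(0,1)$. Let $d\to\infty$ with $d^\varepsilon\le m\le d$ and $T\le m^{2-\varepsilon}$. Let $\mathcal G_m$ contain the models in $\mathcal G$ for which each row of $\Sigma$ has at most $m$ nonzero entries and absolute sum at most 2. Then, for some $c_\varepsilon>0$,
$$\liminf\ \inf_{\tilde\Gamma}\ \sup_{\mathcal G_m}\mathbb P(|\tilde\Gamma-\Gamma|\ge c_\varepsilon)\ge\frac12.$$

Thus the exponent in the thresholding requirement $m\ll\sqrt T$ cannot be improved on the sparse class.

## 6 Conclusion

The uncertainty in a diffusion index forecast can be estimated without observing clusters or locations, and without detecting any individual correlation. It is enough that suitable neighborhoods exist and that each carries a share of the loadings bounded below one quarter. For Gaussian errors and accurate loadings, the required sample size is set by the longest mode of the tensor.

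The results are theoretical, and we have not studied finite-sample performance. Program II is polynomial in size but large. A smaller program that reaches the threshold $1/4$ would be useful in applications.

## Appendix A: Proofs of Theorems

### Proof of Theorem 3.1

**(i)** Let $\Phi_k$ multiply entrywise by $(J-M_k)\circ(J-M_k')$ in the two indices of mode $k$. Contracting $X$ with unit vectors in all other modes gives a $d_k\times d_k$ matrix, and $\|X\|_\times$ is the supremum of the spectral norms of these matrices. Applying Lemma B.2 to them gives
$$\|X\|_\times\le C\big(\|Q_kXQ_k\|_\times+\|\Phi_kX\|_\times\big),\qquad\|\Phi_kX\|_\times\le(1+\ell)^2\|X\|_\times.$$
For $j\ne k$, the map $\Phi_j$ commutes with $X\mapsto Q_kXQ_k$. Therefore
$$\|\Phi_{k-1}\cdots\Phi_1X\|_\times\le C\big(\|Q_kXQ_k\|_\times+\|\Phi_k\cdots\Phi_1X\|_\times\big).$$
Chain these inequalities over $k$ and use $\Phi_K\cdots\Phi_1X=L\circ L'\circ X$.

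**(ii)** Index 16 units by the cells $(i,j)$ of a $4\times4$ grid. Let $H$ be a $4\times4$ Hadamard matrix with columns $H_j$, and let $\iota_i$ be the standard basis vectors of $\mathbb R^4$. Define $16\times4$ matrices $U_1,U_2$ whose rows at $(i,j)$ are $\frac12\iota_i^\top$ and $\frac14H_{ij}H_j^\top$. Then
$$U_1^\top U_1=U_2^\top U_2=I,\qquad U_1^\top U_2=I/2.$$
The matrix $U_1U_1^\top$ is block diagonal over the rows of the grid, and $U_2U_2^\top$ over its columns.

The matrix $U_1-U_2$ has orthonormal columns. Its rows $u_{ij}=\frac12\iota_i-\frac14H_{ij}H_j$ have squared norm $1/4$. For $j\ne j'$ and $i\ne i'$,
$$u_{ij}^\top u_{ij'}=\tfrac14-\tfrac18-\tfrac18=0,\qquad u_{ij}^\top u_{i'j}=H_{ij}H_{i'j}\big(-\tfrac18-\tfrac18+\tfrac14\big)=0.$$
So every grid row and grid column has share exactly $1/4$ for the span of $U_1-U_2$. By continuity, fix $t\in(0,1)$ for which all these shares are below $\kappa$ for the span of $U_1-tU_2$.

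Define loading matrices $\Lambda_\pm=\rho(U_1-tU_2)\pm(4\rho)^{-1}(U_1+tU_2)$. Expanding gives
$$\Lambda_+\Lambda_+^\top+(I+t^2U_2U_2^\top)=\Lambda_-\Lambda_-^\top+(I+U_1U_1^\top).$$
Take the two bracketed matrices as error covariances, with standard Gaussian factors and observations independent over time. The two laws of $\{x_t\}$ coincide.

Each $\Lambda_\pm$ has orthogonal columns of equal length, so $B_\pm=A_\pm$. Each $\Gamma_\pm$ is a multiple of $I$, because every $U_i^\top U_j$ is. As $\rho\to\infty$, both $A_\pm$ tend to $(U_1-tU_2)/\sqrt{1-t+t^2}$. The shares are thus eventually below $\kappa$, and
$$\Gamma_--\Gamma_+\to\frac{(1-t/2)^2-t^2(1/2-t)^2}{1-t+t^2}\,I=(1-t^2)I.$$
For $d=16n$, replace $U_j$ by $U_j\otimes n^{-1/2}\mathbf 1_n$. This changes no inner product and no share. ∎

### Proof of Theorem 3.2

By Assumption 3.1(ii) and (iii), $\|\hat P_k-P_k\|_2$ and $\|\hat b_{ik}-b_{ik}\|_2$ are $O_p(\psi)$. For $0\preceq H\preceq I$,
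$$\|\hat P_kH\hat P_k\|_2\le\|P_kHP_k\|_2+2\|\hat P_k-P_k\|_2.$$
Hence, with probability tending to one, $\mathcal M(P_k,\kappa_0)\subset\mathcal M(\hat P_k,\kappa)$ for all $k$ and $\|\hat R-\Sigma\|_{\max}\le\lambda/2$. We work on this event.

Put $\delta=\max_k\|\hat Q_k(\Sigma-\hat R)\hat Q_k\|_\times$. Since $\hat Q_k\hat A=0$ and $Q_kA=0$,
$$\hat Q_k\hat e_t=\hat Q_ke_t+(\hat Q_k-Q_k)ASf_t.$$
The last term has sample mean squared norm $O_p(s_1^2\psi^2)$. Also, $\hat Q_k$ maps product vectors to product vectors of no greater length. Cauchy–Schwarz and Lemma B.3 give
$$\delta\le\|\bar\Sigma-\Sigma\|_\times+\|\bar\Sigma\|_\times^{1/2}O_p(s_1\psi)+O_p(s_1^2\psi^2)=O_p(\delta_T).\tag{10}$$

Let $L$ attain (4), and let $\hat L$ be selected in Step 2. The pair $(\Sigma,L)$ is feasible in (5). So the criterion at $(\hat\Sigma,\hat L)$ is at most $\bar\delta=\delta+\omega_\lambda+1/T$. For $X=\hat\Sigma-\Sigma$ this gives $\max_k\|\hat Q_kX\hat Q_k\|_\times\le2\bar\delta$.

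Moreover $\|X\|_{\max}\le\lambda$, so
$$|X_{ij}|\le\min\{|\Sigma_{ij}|,\lambda\}+\min\{|\hat\Sigma_{ij}|,\lambda\}.$$
The spectral norm of a symmetric matrix is at most its largest absolute row sum. Thus
$$\|L\circ\hat L\circ X\|_2\le\operatorname{leak}_\lambda(\Sigma,L)+\operatorname{leak}_\lambda(\hat\Sigma,\hat L)\le2\bar\delta.$$
Theorem 3.1(i), applied with the projections $\hat P_k$, gives $\|X\|_\times\le C\bar\delta$. Finally, $\hat\Gamma-\Gamma=\hat B^\top X\hat B+O_p(\psi)$, and the columns of $\hat B$ are product vectors of length $O_p(1)$. ∎

### Proof of Theorem 3.3

Let $H=\hat B^\top A$, so that $H\to_pI$. Put
$$v_t=H^{-1}\hat B^\top e_t,\qquad\vartheta=S^{-1}\beta_1,\qquad\rho=T^{-1/2}+\|\vartheta\|_2.$$
The forecast and the first term of $\hat\sigma^2$ are invariant to invertible linear changes of the regressors. We may therefore replace $\hat g_t$ by $S^{-1}H^{-1}\hat g_t=f_t+S^{-1}v_t$. Call the new regressor vector $\tilde z_t$ and its estimated coefficient $\tilde\beta$. With $\beta=(\beta_0^\top,\beta_1^\top)^\top$,
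$$y_{t+h}=\beta^\top\tilde z_t+\epsilon_{t+h}-\vartheta^\top v_t.$$

Let $\chi_t$ be $\epsilon_{t+h}$ or a coordinate of $z_t$. By Davydov's covariance inequality, the autocovariances of $u^\top e_t$ are absolutely summable, uniformly over unit $u$. By independence, $T^{-1/2}\sum_te_t\chi_t$ then has bounded second moment in every direction. Apply Lemma B.4 to this vector and to $e_t$. We obtain
$$v_T=B^\top e_T+o_p(1),\qquad\frac1T\sum_t\|v_t\|_2^4=O_p(1),\qquad\frac1T\sum_tv_t\chi_t=O_p(T^{-1/2}).\tag{11}$$

Let $\zeta_T=T^{-1/2}\sum_{t\le T-h}z_t\epsilon_{t+h}$. By (11) and $s_r\to\infty$, we have $T^{-1}\sum_t\tilde z_t\tilde z_t^\top\to_p\Sigma_z$ and
$$\frac1T\sum_t\tilde z_t(\epsilon_{t+h}-\vartheta^\top v_t)=\frac{\zeta_T}{\sqrt T}+O_p\Big(\frac1{s_r\sqrt T}+\frac{\|\vartheta\|_2}{\sqrt T}+\frac{\|\vartheta\|_2}{s_r}\Big).$$
Hence $\tilde\beta-\beta=T^{-1/2}\Sigma_z^{-1}\zeta_T+o_p(\rho)$, and
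$$\hat y_{T+h|T}-y_{T+h|T}=T^{-1/2}z_T^\top\Sigma_z^{-1}\zeta_T+\vartheta^\top B^\top e_T+o_p(\rho).\tag{12}$$

By (11), the regressors and the fitted residuals differ from $z_t$ and $\epsilon_{t+h}$ by $o_p(1)$ in sample fourth mean. White's matrix therefore converges to $\Sigma_z^{-1}\Sigma_{z\epsilon}\Sigma_z^{-1}$. Also $\hat\vartheta=H^{-\top}S^{-1}\tilde\beta_1=\vartheta+o_p(\rho)$. Any consistent estimate of $\Gamma$, including that of Theorem 3.2, thus gives $\hat\sigma^2=\sigma_T^2+o_p(\rho^2)$, where
$$\sigma_T^2=T^{-1}z_T^\top\Sigma_z^{-1}\Sigma_{z\epsilon}\Sigma_z^{-1}z_T+\vartheta^\top\Gamma\vartheta.$$
Since $\mathbb P(z_T=0)=0$ and $\Gamma\succeq cI$, we have $\rho/\sigma_T=O_p(1)$. So $\hat\sigma/\sigma_T\to_p1$, which also proves the claim about length.

The leading part of (12) equals $\sigma_Tc_T^\top Z_T$. Here $Z_T$ stacks $\Sigma_{z\epsilon}^{-1/2}\zeta_T$ and $\Gamma^{-1/2}B^\top e_T$, and $c_T$ is a unit vector that is a function of $z_T$. The central limit theorem for mixing sequences, independence and Assumption 3.2(iii) give $Z_T\to_dN(0,I)$.

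Deleting the last $\lfloor T^{1/4}\rfloor$ summands changes $\zeta_T$ by $o_p(1)$. By mixing, the joint characteristic function of $(Z_T,c_T)$ therefore factorizes asymptotically. Along any subsequence on which $c_T$ converges in law, $c_T^\top Z_T\to_dN(0,1)$. Since $c_T$ is tight, the whole sequence converges. ∎

### Proof of Proposition 4.1

Put $W^*=X-P^\perp XP^\perp$. Let $u_1,\dots,u_r$ be an orthonormal basis of the range of $P$. Every $D$ with $P^\perp DP^\perp=0$ can be written as
$$D=\sum_{j\le r}u_j(D^\top u_j)^\top+\sum_{j\le r}(P^\perp Du_j)u_j^\top.\tag{13}$$
The squared norms of the $2r$ vectors in parentheses sum to $\|D\|_F^2$.

**Program I.** Definition 2.1 gives $\|M\circ u_jv^\top\|_F^2\le\kappa\|v\|_2^2$ for every kernel $M$. By (13), $\|M\circ W^*\|_2\le C\sqrt\kappa\|X\|_2$. With $\delta'=\delta+\sqrt\kappa\|X\|_2$, Lemma B.2 then gives $\|M\circ(V-X)\|_2\le C\delta'$.

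Replacing $V$ by $X$ thus changes the objective by at most $C\delta'$, uniformly in $M$. Put $E=(J-\hat M)\circ X$. Comparison with $M^*$ gives $\|P^\perp EP^\perp\|_2\le C\delta'$. Also $\|(J-M^*)\circ E\|_2\le(1+\ell)\delta$. Lemma B.2, with kernels $M^*$ and $0$, gives $\|E\|_2\le C\delta'$. Finally, $\hat X-X=\hat M\circ(V-X)-E$.

**Program II.** The matrix $Y^*=(J-M^*)\circ(V+W^*)$ has norm at most $(2+\ell)\delta$. Evaluation at the true parameters is a feasible functional at that level. Feasibility is monotone in $\tau$, so the selected $\mathcal L$ is feasible at $\bar\tau=(2+\ell)\delta+\varepsilon$. Put $D=W-W^*$ and
$$F=(J-M^*)\circ(J-M)\circ D=(J-M^*)\circ Y-(J-M)\circ Y^*.$$

We first bound $\mathcal L\langle D,F\rangle$ from below. Apply $\mathcal L$ to the polynomial identity (18) in Lemma B.1, with kernels $M^*$ and $M$. The diagonal entries of $H$ and $I-H$ there are
$$M^*_{ij}+(1-M^*_{ij})M_{ij}\quad\text{and}\quad(1-M^*_{ij})(1-M_{ij}).$$
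These are nonnegative combinations of polynomials in (9). Furthermore,
$$2\kappa P-PHP=\{\kappa P-P\operatorname{diag}(M^*_{i\cdot})P\}+\{\kappa P-P\operatorname{diag}(M_{i\cdot})P\}+P\operatorname{diag}(M^*_{i\cdot}\circ M_{i\cdot})P.$$
So $\mathcal L$ is nonnegative on each term on the right of (18). It is also nonnegative on $\|PDP\|_F^2$ and $\|D\|_F^2$. The summation in Lemma B.1 therefore gives
$$c_\kappa\,\mathcal L\|D\|_F^2\le\mathcal L\langle D,F\rangle.\tag{14}$$

Next we claim that, for affine vectors $p,q$,
$$|\mathcal L[p^\top Fq]|\le(1+\ell)\bar\tau\,\mathcal L\big[\|p\|_2^2+\|q\|_2^2\big].\tag{15}$$
Write $\Xi=\mathcal L[\|p\|_2^2+\|q\|_2^2]$. The last constraint in (9) gives $|\mathcal L[p^\top Yq]|\le\bar\tau\Xi/2$. Expand $M^*=\sum_j\pm g_jg_j^\top$ as in Lemma B.2, and apply the same bound to $g_j\circ p$ and $g_j\circ q$. This gives $|\mathcal L[p^\top(M^*\circ Y)q]|\le\ell\bar\tau\Xi/2$.

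For the terms in $Y^*$, fix a sign $\varsigma$. The constant block matrix with diagonal blocks $\bar\tau I$ and off-diagonal blocks $\varsigma Y^*,\varsigma Y^{*\top}$ is positive semidefinite. This gives $|\mathcal L[p^\top Y^*q]|\le\bar\tau\Xi/2$. Write that block matrix as $\sum_j\binom{\xi_j}{\xi_j'}\binom{\xi_j}{\xi_j'}^\top$, and put $n_j=\xi_j\circ p+\xi_j'\circ q$. Then
$$\sum_jn_j^\top M^\pm n_j=\bar\tau\sum_iM^\pm_{ii}(p_i^2+q_i^2)+2\varsigma\,p^\top(M^\pm\circ Y^*)q.$$
The functional is nonnegative on the left side. The constraint on $M^+_{ii}+M^-_{ii}$ now gives $|\mathcal L[p^\top(M\circ Y^*)q]|\le\ell\bar\tau\Xi/2$. Adding the four bounds proves (15).

Apply (15) to each term of (13), scaling its two vectors by $\sqrt t$ and $1/\sqrt t$. With (14), for every $t>0$,
$$c_\kappa\,\mathcal L\|D\|_F^2\le(1+\ell)\bar\tau\big(2rt+t^{-1}\mathcal L\|D\|_F^2\big).$$
Taking $t=2(1+\ell)\bar\tau/c_\kappa$ gives $\mathcal L\|D\|_F^2\le C\bar\tau^2$. Positivity on squares gives $\|\mathcal L[D]\|_F^2\le\mathcal L\|D\|_F^2$. Since $\hat X-X=\mathcal L[D]+V-P^\perp XP^\perp$, the result follows. ∎

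### Proof of Theorem 4.1

Work on the event used for Theorem 3.2, with $\delta$ as in (10). Run Program II with $\varepsilon=1/T$.

**(i)** Fix $i,j$ and put $Z_k=\hat b_{ik}\hat b_{jk}^\top$. Then $\Gamma_{ij}=\langle\Sigma,\bigotimes_kZ_k\rangle+O_p(\psi)$.

For $k\ge2$, Lemma B.2 with kernels $M_k$ and $0$ shows that the map $X\mapsto((J-M_k)\circ X,\ \hat P_k^\perp X\hat P_k^\perp)$ is bounded below in spectral norm. By the Hahn–Banach theorem,
$$Z_k=(J-M_k)\circ Y_k+\hat P_k^\perp Y_k'\hat P_k^\perp,\qquad\|Y_k\|_*+\|Y_k'\|_*\le C\|Z_k\|_*=O_p(1).$$
Such a pair is found by minimizing the sum of nuclear norms, which is a semidefinite program.

Let $Z=\bigotimes_{k\ge2}Z_k$ and $Z^0=\bigotimes_{k\ge2}\{(J-M_k)\circ Y_k\}$. Their difference is a sum of $K-1$ Kronecker products, each with a factor $\hat P_k^\perp Y_k'\hat P_k^\perp$. By (1),
$$\langle\Sigma-\hat R,\ Z_1\otimes(Z-Z^0)\rangle=O_p(\delta_T).$$

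Define the $d_1\times d_1$ matrix $X(\Sigma)$ by $\langle X(\Sigma),E\rangle=\langle\Sigma,E\otimes Z^0\rangle$ for all $E$. Let $M_1$ attain $\omega'$. Since $\|L\circ\Sigma\|_2\le\omega'$, (1) gives
$$\|(J-M_1)\circ X(\Sigma)\|_2=O_p(\omega'),\qquad\|\hat P_1^\perp X(\Sigma-\hat R)\hat P_1^\perp\|_2=O_p(\delta_T).$$
Apply Program II to $V=\hat P_1^\perp X(\hat R)\hat P_1^\perp$. By Proposition 4.1, the estimator
$$\langle\hat X,Z_1\rangle+\langle\hat R,Z_1\otimes(Z-Z^0)\rangle$$
of $\Gamma_{ij}$ has error $O_p(\omega'+\delta_T)$.

**(ii)** Let $\hat P=\bigotimes_k\hat P_k$, which has rank $r^K$. Let $L$ attain $\omega_\infty$, and put $M^*=J-L$. Expanding the Kronecker product verifies Definition 2.1(ii) with constant $(1+\ell)^K$. Each entry of $M^*$ lies in $[0,1]$ and is at most the sum of the $K$ corresponding kernel entries. So Definition 2.1(iii) holds for $\hat P$ with share $K\kappa$.

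We have $\|(J-M^*)\circ\Sigma\|_2\le\omega_\infty$. The argument for (10), in spectral norm, gives
$$\|\hat P^\perp(\hat R-\Sigma)\hat P^\perp\|_2=O_p(\|\bar\Sigma-\Sigma\|_2+s_1\psi).$$
Apply Program II with these constants to $V=\hat P^\perp\hat R\hat P^\perp$, and return $\hat B^\top\hat X\hat B$. The Gaussian claim is Lemma B.3 with a single mode of length $d$. ∎

### Proof of Theorem 5.1

Let $a=d^{-1/2}\mathbf 1$. For symmetric $\Delta$ and $|\theta|\le1$, consider the model
$$\Sigma=I+\Delta+\theta aa^\top,\quad s_1^2=s_0^2-\theta,\quad\beta_1=s_0/s_1,\quad\operatorname{var}(\epsilon_t)=3-\beta_1^2.\tag{16}$$
Then $\operatorname{var}(x_t)=s_0^2aa^\top+I+\Delta$, $\operatorname{cov}(x_t,y_{t+h})=s_0a$ and $\operatorname{var}(y_t)=3$. The law $\mathbb P_\Delta$ of the data does not depend on $\theta$, whereas $\Gamma=1+a^\top\Delta a+\theta$.

Let $\Lambda_\Delta$ be the likelihood ratio of $T$ draws from $N(0,I+\Delta)$ against $N(0,I)$. For $\|\Delta\|_2,\|\Delta'\|_2<1$, a Gaussian integral gives
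$$\mathbb E_0\Lambda_\Delta\Lambda_{\Delta'}=\det(I-\Delta\Delta')^{-T/2}.\tag{17}$$

*The term $w$.* Take $\Delta=0$ and $\theta\in\{0,w\}$. The choice $M_1=I$, with the other kernels zero, gives $\omega_\infty\le\theta$. The two laws coincide and the values of $\Gamma$ differ by $w$.

*Random clusters.* Fix a nonempty set $\mathcal S$ of modes. Independently for $k\in\mathcal S$, draw a uniform partition into $G$ equal clusters. Let $\Pi_k$ project onto the span of their indicators. For $0<\rho\le1/2$ put
$$\Delta=\rho\bigotimes_{k\in\mathcal S}(\Pi_k-P_k)\otimes\bigotimes_{k\notin\mathcal S}P_k,\qquad\theta=-(-1)^{|\mathcal S|}\rho,$$
with the Kronecker factors in their natural order. Use the cluster kernels for $k\in\mathcal S$ and zero kernels otherwise. Since $(J-M_k)\circ\Pi_k=0$, we get $L\circ\Sigma=0$. Thus $\omega_\infty=0$, while $\Gamma=1+\theta$.

Because $\Delta a=0$, the variables $(a^\top x_t,y_{t+h})$ have a fixed law and are independent of the remaining data. We may discard them. Averaging over them does not increase the degree or the risk of a polynomial. Formula (17) applies on the orthogonal complement of $a$.

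For two independent draws, $\operatorname{tr}(\Delta\Delta')=\rho^2\prod_{k\in\mathcal S}O_k$, where
$$O_k=(G/d_k)^2\sum_{i,j\le G}(n_{ij}-d_k/G^2)^2.$$
Here $n_{ij}$ is the size of the intersection of cluster $i$ of the first draw with cluster $j$ of the second. It is hypergeometric, so Hoeffding's inequality gives $\mathbb P(|n_{ij}-d_k/G^2|\ge x)\le2e^{-2x^2/d_k}$. Hence $\mathbb EO_k^j\le j!\,(G^4/d_k)^j$ for every integer $j\geq 0$. Let $\bar\Lambda$ be the average of $\Lambda_\Delta$ over the partitions.

**(i)** Let $\mathcal S$ consist of a longest mode. The eigenvalues of $\Delta\Delta'$ lie in $[0,1/4]$, so (17) is at most $\exp\{T\operatorname{tr}(\Delta\Delta')\}$. For $\rho^2=c\min\{1,d_{\max}/T\}$,
$$\mathbb E_0\bar\Lambda^2\le\sum_{j\ge0}(G^4T\rho^2/d_{\max})^j\le2.$$
The mixture is then within total variation distance $1/2$ of $\mathbb P_0$. Compare it with the model $\Sigma=I$. Any estimator errs by at least $\rho/2$ with probability at least $1/4$ in one of these models. Taking the larger of $\rho$ and $w$ proves (i).

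**(ii)** Let $\mathcal S$ contain all modes. Under $N(0,I+\Delta)$, the means of the Hermite polynomials have generating function $\exp(v^\top\Delta v/2)$. So the odd Hermite components of $\Lambda_\Delta$ vanish, and the component of degree $2j$ is homogeneous of degree $j$ in $\Delta$.

By (17), the inner product of the degree-$2j$ components of $\Lambda_\Delta$ and $\Lambda_{\Delta'}$ is the coefficient of $u^j$ in $\det(I-u\Delta\Delta')^{-T/2}$. Since the eigenvalues of $\Delta\Delta'$ are nonnegative, it is at most the same coefficient in $\{1-u\operatorname{tr}(\Delta\Delta')\}^{-T/2}$. For $j\le T/2$, this is at most $\{T\operatorname{tr}(\Delta\Delta')\}^j/j!$.

The projection of $\bar\Lambda$ on polynomials of degree at most $N$ therefore has squared norm at most
$$\sum_{j\le N/2}(j!)^{K-1}(G^{4K}T\rho^2/d)^j\le2,\qquad\text{for }\rho^2=c\min\{1,\ d/(TN^{K-1})\}.$$
Suppose $\tilde\Gamma$ has root mean squared error at most $\varrho$ throughout the class. Cauchy–Schwarz gives
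$$\rho-\varrho\le|\mathbb E_0\bar\Lambda(\tilde\Gamma-1)|\le\sqrt2\,\varrho.$$
Hence $\varrho\ge\rho/3$. ∎

### Proof of Theorem 5.2

Put $j_0=\lceil6/\varepsilon^2\rceil$, $p=m/(4d)$ and $\rho=cp$, where $c\le1$ will depend only on $j_0$. Let $\xi$ be zero with probability $1-p$, and otherwise uniform on $[-1,1]$. Let $\mu_0$ be the law of $\xi+\rho$.

The first $j_0$ moments of $\xi+\rho$ and $\xi$ differ by at most $C(j_0)\rho$. Add to the uniform density the polynomial of degree at most $j_0$ that integrates to zero and makes up these differences after weighting by $p$. Its supremum is at most $C'(j_0)c$, so the result is a density for small $c$. We obtain a law $\mu_1$ on $[-1,1]$ that has mass $1-p$ at zero and the same first $j_0$ moments as $\mu_0$.

Under prior $i\in\{0,1\}$, let $\Delta$ have zero diagonal, and draw the entries of $4m\Delta$ above the diagonal independently from $\mu_i$. In (16), take $\theta=0$ under prior 1. Under prior 0, take $\theta=-\rho d/(4m)=-c/16$, which cancels the shift $\rho$ in every off-diagonal entry of $\Sigma$.

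Call an entry active if it comes from the continuous component. By Chernoff's bound, every row has at most $m/2$ active entries, except with probability $de^{-m/12}$. The absolute row sums of $\Delta$ are then at most $1/4$, and the model lies in $\mathcal G_m$. The row-sum bound also holds when some entries follow $\mu_0$ and the others $\mu_1$. When $\|\Delta\|_2>1/2$, define $\mathbb P_\Delta=\mathbb P_0$.

The variable $a^\top\Delta a$ has the same mean under both priors and has variance $O(m^{-2})$. Thus $\Gamma$ concentrates at two values $c/16$ apart. It remains to show that the total variation distance between the two mixtures tends to zero.

Change the law of one entry at a time. Condition on the other entries, and suppose they satisfy the row-sum bound. Let $\Omega$ be the covariance of $(x_t,y_{t+h})$ with the chosen entry set to zero. Then $\Omega\succeq I/2$. Giving that entry the value $u$, where $|u|\le1/(2m)$, makes the whitened covariance $I+uF$. Here $F$ has rank two and $\|F\|_2\le2$. By (17),
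$$\mathbb E_0\Lambda_{uF}\Lambda_{vF}=\sum_{j\ge0}c_j(uv)^j,\qquad0\le c_j\le4^j\binom{T+j-1}{j}\le(4T)^j.$$
Integrate $u$ and $v$ against the difference of the two entry laws. The terms $j\le j_0$ vanish. The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$4\sum_{j>j_0}(T/m^2)^j=O(d^{-6}).$$
Each change costs $O(d^{-3})+de^{-m/12}$ in total variation, and there are fewer than $d^2$ changes. The total tends to zero, which proves the theorem with $c_\varepsilon=c/64$. ∎

## Appendix B: Lemmas and Proofs

**Lemma B.1.** Let $M,M'\in\mathcal M(P,\kappa)$ with $\kappa<1/4$. If $P^\perp DP^\perp=0$, then
$$\sum_{i,j}(1-M_{ij})(1-M'_{ij})D_{ij}^2\ge c_\kappa\|D\|_F^2,\qquad c_\kappa=(1-4\kappa)^2/8.$$

*Proof.* Put $t=(1-4\kappa)/2$. Fix $i$, and let $H$ be diagonal with $H_{jj}=1-(1-M_{ij})(1-M'_{ij})$. Then $0\preceq H\preceq I$ and $PHP\preceq2\kappa P$. For any $x$, with $p=Px$, expansion verifies the identity
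$$\begin{aligned}&x^\top(I-H)x-(2t-t^2)(1-2\kappa)\|p\|_2^2+\tfrac t2\|x\|_2^2\\&\quad=(x-tp)^\top(I-H)(x-tp)+\tfrac t2(x-2p)^\top H(x-2p)\\&\qquad+\tfrac t2x^\top(I-H)x+(2t-t^2)\,x^\top(2\kappa P-PHP)x.\end{aligned}\tag{18}$$
Each term on the right is nonnegative. Take $x$ to be the $i$th row of $D$, then its $i$th column, and sum over both choices and all $i$. Since $P^\perp DP^\perp=0$,
$$\|DP\|_F^2+\|PD\|_F^2=\|D\|_F^2+\|PDP\|_F^2.$$
The sum in the lemma is therefore at least
$$\tfrac t2\{(2-t)(1-2\kappa)-1\}\|D\|_F^2\ge\tfrac t2(1-4\kappa-t)\|D\|_F^2=c_\kappa\|D\|_F^2.\qquad∎$$

**Lemma B.2.** Every kernel satisfies $\|M\circ X\|_2\le\ell\|X\|_2$. If $P$ has rank at most $r$ and $M,M'\in\mathcal M(P,\kappa)$ with $\kappa<1/4$, then
$$\|X\|_2\le C\big(\|P^\perp XP^\perp\|_2+\|(J-M)\circ(J-M')\circ X\|_2\big).$$

*Proof.* By Definition 2.1(ii), $M=\sum_j\pm g_jg_j^\top$ with $\sum_jg_{ji}^2\le\ell$ for each $i$. For unit $u,v$,
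$$|u^\top(M\circ X)v|\le\|X\|_2\sum_j\|g_j\circ u\|_2\|g_j\circ v\|_2\le\ell\|X\|_2.$$
Now put $V=P^\perp XP^\perp$, $D=X-V$ and $E=(J-M)\circ(J-M')$. The matrix $D$ has rank at most $2r$. By Lemma B.1,
$$c_\kappa\|D\|_F^2\le\langle D,E\circ D\rangle\le\sqrt{2r}\,\|D\|_F\big(\|E\circ X\|_2+(1+\ell)^2\|V\|_2\big).$$
The claim follows from $\|X\|_2\le\|V\|_2+\|D\|_F$. ∎

**Lemma B.3.** Under Assumption 3.1(i), $\|\bar\Sigma-\Sigma\|_\times=O_p(\sqrt{d_{\max}/T}+d_{\max}^{1/\eta}/T)$.

*Proof.* The norm is the supremum of a $2K$-linear form. It is at most twice the maximum over $1/(4K)$-nets of the unit spheres, and the product of these nets has at most $e^{Cd_{\max}}$ points. For fixed unit $u,v$, put $\xi_t=u^\top(e_te_t^\top-\Sigma)v$.

We use Theorem 1 of Merlevède, Peligrad and Rio (2011) in its strongly mixing form. Suppose centered variables have tails at most $C\exp(-cx^{\nu/2})$ and mixing coefficients at most $\exp(-cj^\gamma)$, with $1/\eta=2/\nu+1/\gamma>1$. Then, for $T\ge4$ and $x\ge2$,
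$$\mathbb P\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge x\Big)\le T\exp(-x^\eta/C)+2\exp\{-x^2/(CT)\}.$$
The variance parameter in their statement is bounded by Davydov's inequality. Take $x$ to be a large multiple of $\sqrt{Td_{\max}}+(d_{\max}+\log T)^{1/\eta}$ and apply a union bound. The logarithmic term is absorbed by $\sqrt T$.

In the Gaussian case, the covariance matrix of $(u^\top e_t)_{t\le T}$ has bounded spectral norm, because the autocovariances are summable. Diagonalization, Bernstein's inequality and polarization give the tail bound $4\exp(-c\min\{x^2/T,x\})$. The same union bound gives the claim with $\eta=1$. ∎

**Lemma B.4.** Under Assumptions 3.1 and 3.2(iv), there are a nonrandom seminorm $\mathsf N$ on $\mathbb R^d$ and a variable $\rho_T=o_p(1)$ such that $\|(\hat B-B)^\top\xi\|_2\le\rho_T\mathsf N(\xi)$ for all $\xi$. For random $\xi$ and $p\in\{2,4\}$,
$$\mathbb E\,\mathsf N(\xi)^p\le C\sup_{\|u\|_2=1}\mathbb E|u^\top\xi|^p.$$

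*Proof.* For a nonempty set $\mathcal S$ of modes, let $\xi^{i,\mathcal S}$ be the tensor obtained by contracting $\xi$ with $b_{ik}$ in every mode $k\notin\mathcal S$. Define
$$\mathsf N(\xi)=\sum_{i,\mathcal S}\|\xi^{i,\mathcal S}\|_F\prod_{k\in\mathcal S}d_k^{-1/2}.$$
Each summand is the root mean square of linear forms in $\xi$ with bounded coefficient norms. Jensen's inequality gives the moment bound. Multilinear expansion gives
$$\|(\hat B-B)^\top\xi\|_2\le\sum_{i,\mathcal S}\|\xi^{i,\mathcal S}\|_F\prod_{k\in\mathcal S}\|\hat b_{ik}-b_{ik}\|_2.$$
Since $\sqrt{d_k}\,\|\hat b_{ik}-b_{ik}\|_2=o_p(1)$, the first claim follows. ∎

## Appendix C: An Illustrative Example

Take an $n\times n$ predictor with one factor, equal loadings, $s_1^2=d=n^2$ and $\beta_1\ne0$. Let $n\to\infty$ and $T/d\to\infty$. Split the exporters and the importers into $G$ equal blocs each, where $5\le G\le n$, with labels $g(i)$ and $g'(j)$. Let
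$$e_{ij,t}=\xi_{ij,t}+\sqrt{G/d}\,\big(u_{g(i),t}+v_{g'(j),t}\big),$$
where all shocks are independent standard Gaussian variables. The case $G=n$ gives ordinary exporter and importer shocks.

Every row of $\Sigma$ is nonnegative and sums to 3, so $\|\Sigma\|_2=\Gamma=3$. Every off-diagonal entry is at most $2/\sqrt d$. Consider any threshold that tends to zero and exceeds $\|\hat R-\Sigma\|_{\max}+2/\sqrt d$, as prescribed by thresholding theory with a large constant. It deletes all off-diagonal entries, and the resulting estimate of $\Gamma$ tends to 1.

Factor uncertainty dominates (12) because $T/d\to\infty$. With $\Phi$ the standard normal distribution function, the nominal 95% interval therefore has limiting coverage
$$2\Phi(1.96/\sqrt3)-1\approx0.74.$$
This does not contradict Chen, Han and Yu (2025), whose sparsity condition fails here.

In the same example $\omega_\infty=0$ with $\kappa_0=1/5$. Under the remaining assumptions of Theorem 3.3, the interval (6) has limiting coverage 0.95, without knowledge of $G$ or of either set of labels.
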